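\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Hm}{\mathcal H}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathscr D}
\newcommand{\F}{\mathscr F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\capa}{Cap}

\title{Singular Times of the Heat Equation in a Half-Plane\\ Controlled by the Dirichlet Boundary Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the control system $w_t=\Delta w$, $w(0,x_2,t)=u(x_2,t)$, $x_1>0$, $x_2\in\R$, $t\in(0,T)$, with a square integrable initial state, a time $t$ is called singular if $w(\cdot,t)\notin L^2$. It is shown that a subset of $(0,T]$ is the set of singular times of a control $u\in L^2(\R\times(0,T))$ iff it is a $G_\delta$ set of zero $1/2$-dimensional Hausdorff measure. Each such set is produced by a control taking only the values $0$ and $1$. The sets of singular times are also characterized for controls of class $L^2$ in $x_2$ and $L^p$ in $t$, for all $1\le p\le\infty$ and both orders of the norms. For controls in $L^p(0,T;L^2)$, the characterization is extended to bounded smooth domains and to the state spaces $H^s$, $|s|<1/2$. Several examples are given.

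\smallskip\noindent
\emph{Key words:} heat equation, Dirichlet control, half-plane, singular times, Hausdorff measure, capacity.
\end{abstract}

\section{Introduction}

Let $T>0$, $\R_+=(0,+\infty)$, and $\Omega=\R_+\times\R$. This paper deals with the equation
\begin{align}
&w_t=\Delta w,&& x\in\Omega,\ t\in(0,T),\label{eq}
\intertext{with a control $u$ on the boundary,}
&w(0,x_2,t)=u(x_2,t),&& x_2\in\R,\ t\in(0,T),\label{bc}
\intertext{and an initial state $w^0\in L^2(\Omega)$,}
&w(x,0)=w^0(x),&& x\in\Omega.\label{ic}
\end{align}
Fardigola and Khalina \cite{FKh} proved that this system is approximately controllable in $L^2(\Omega)$ by controls of the class
\[
U[0,T]=\Big\{u\in L^\infty(\R\times(0,T))\ \Big|\ \sup_t|u(\cdot,t)|\in L^2(\R)\Big\}.
\]
To explain why they do not admit all of $L^2(\R\times(0,T))$, they exhibit an unbounded square integrable control for which $w(\cdot,T)\notin L^2(\Omega)$. Let us call a time $t$ \emph{singular} if $w(\cdot,t)\notin L^2(\Omega)$. Their control has one singular time. We ask which sets of singular times are possible, and how the answer changes on the way from $L^2(\R\times(0,T))$ to $U[0,T]$.

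The failure at a single time is classical, see Lions \cite[Chapter III]{Li}. Washburn's bound for the boundary input map \cite{Wa} excludes it for controls in $L^p(0,T;L^2)$ with $p>4$. In a bounded smooth domain, an $L^2$ control generates a solution in $L^2(0,T;H^{1/2})\cap H^{1/4}(0,T;L^2)$, see \cite{LM}. By the usual fine properties of Sobolev functions, this confines the singular times to a set of zero Bessel capacity $\capa_{1/4,2}$. That restriction turns out not to be sharp (Example \ref{ex-cantor}). In one space dimension, the states reachable at a fixed time are now described exactly in terms of Bergman spaces \cite{HO,KNT}, and these spaces have been applied to white-noise boundary data \cite{MRT}. We know of no earlier description of the sets of singular times.

We consider the two scales $U_p=L^2(\R;L^p(0,T))$ and $V_p=L^p(0,T;L^2(\R))$. They meet at $U_2=V_2=L^2(\R\times(0,T))$, and $U[0,T]$ consists of the bounded elements of $U_\infty$. We prove that $E\subset(0,T]$ is the set of singular times of a control from one of these spaces iff $E$ is a $G_\delta$ set satisfying the corresponding condition below (see Theorem \ref{main} in Section \ref{s4}). Here $\Hm^d$ is the Hausdorff measure.
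\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & $u\in U_p$ & $u\in V_p$\\ \hline
$p=1$ & no condition & $\capa_{1/6,\,3/2}(E)=0$\\
$1<p<4/3$ & no condition & $\Hm^{1-p/4}(E)=0$\\
$4/3\le p\le2$ & $\Hm^{2/p-1/2}(E)=0$ & $\Hm^{1-p/4}(E)=0$\\
$2<p\le4$ & $\capa_{1/2,\,p/2}(E)=0$ & $\capa_{1/2,\,p/2}(E)=0$\\
$4<p\le\infty$ & $E=\varnothing$ & $E=\varnothing$
\end{tabular}
\end{center}
For $p=2$ the condition is $\Hm^{1/2}(E)=0$, as in the Leray--Scheffer bound for the singular times of the Navier--Stokes equations \cite{Sch}. In our problem every $G_\delta$ set satisfying it occurs. Moreover, the control can be chosen either with compact support or with values in $\{0,1\}$. Thus boundedness of an $L^2$ control excludes no set of singular times. The class $U[0,T]$ is free of them because of the condition on $\sup_t|u|$.

The result for $V_p$ extends to bounded smooth domains of any dimension and to Sobolev norms of the state (see Theorem \ref{sob} in Section \ref{s5}). In particular, for $L^2$ controls and $|s|<1/2$, the sets $\{t\mid w(\cdot,t)\notin H^s\}$ are exactly the $G_\delta$ sets with $\Hm^{1/2+s}(E)=0$.

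The necessity of the conditions is obtained with known tools: an embedding argument of the Carleson--Duren type \cite{Du} and nonlinear potential theory \cite{AH,HW}. Both Hausdorff measures and capacities also occur in Netrusov's description of the singular sets of Besov and Lizorkin--Triebel functions \cite{Ne}. The main work is the converse, where the norm of the state has to be infinite at every point of $E$ and finite at every other point, although $E$ may be dense. Statements of this kind are known for derivatives (Zahorski \cite{Za}), for classical potentials (Deny \cite{De}), and for $p$-superharmonic functions (Kilpel\"ainen \cite{Ki}). We borrow from potential theory the scheme of summing small bounded potentials. In place of equilibrium potentials we use controls generated by a thermostat, which switches a given control off when the state becomes large (Lemma \ref{thermo}).

Section \ref{s2} fixes the notation and recalls the facts that we quote. Section \ref{s3} reduces the problem to an operator acting in the time variable and studies this operator. The main theorem is proved in Section \ref{s4} and extended in Section \ref{s5}. Section \ref{s6} contains examples.

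\section{Notation}\label{s2}

Functions given for $t\in(0,T)$ are extended by zero. We write $\|\cdot\|_p$ for the norm of $L^p(\R)$, $\one_E$ for the indicator of $E$, and $M$ for the uncentred Hardy--Littlewood maximal operator. All measures are nonnegative Borel measures. Positive constants $C$ and $c$ depend only on $T$, the exponents and the domain, and $a\asymp b$ means $cb\le a\le Cb$.

For an interval $I$, its length is $|I|$, and $\lambda I$ is the concentric interval of length $\lambda|I|$. Put $\D_j=\{[k2^{-j},(k+1)2^{-j})\mid k\in\Z\}$ and $\D=\bigcup_{j\in\Z}\D_j$.

For a measurable function $u$ on $\R\times(0,T)$, put $\bar u(t)=\|u(\cdot,t)\|_2$. The spaces $U_p$ and $V_p$, $1\le p\le\infty$, are defined by the norms
\[
\|u\|_{U_p}=\Big(\int_\R\|u(y,\cdot)\|_p^2\,dy\Big)^{1/2},\qquad \|u\|_{V_p}=\|\bar u\|_p.
\]
Minkowski's inequality gives $U_p\subset V_p$ for $p\ge2$ and $V_p\subset U_p$ for $p\le2$. All these spaces lie in $U_1$ and contain $U[0,T]$.

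For $0<\beta<1$, let $R_\beta\mu(t)=\int|t-\tau|^{\beta-1}d\mu(\tau)$ be the Riesz potential. A function $f\ge0$ is identified with the measure $f\,dt$. Let $1<q<\infty$. A bounded set $E\subset\R$ has zero Bessel capacity, $\capa_{\beta,q}(E)=0$, iff $R_\beta f=\infty$ on $E$ for some compactly supported $f\ge0$ in $L^q(\R)$, see \cite[Section 2.3]{AH}. This may be taken as the definition. For $\beta=1/2$ and $q=2$ it means zero logarithmic capacity. We use three standard facts.
\begin{itemize}
\item[(F1)] (Frostman's lemma \cite[Theorem 8.8]{Ma}.) A Borel set $E\subset\R$ with $\Hm^d(E)>0$ carries a finite measure $\mu\ne0$ such that $\mu(I)\le|I|^d$ for all intervals $I$.
\item[(F2)] (\cite[Sections 2.3, 2.5]{AH}.) If $0<\beta<2/3$, a bounded Borel set $E$ with $\capa_{\beta,3/2}(E)>0$ carries a finite measure $\mu\neq0$ such that $R_\beta\mu\in L^3(\R)$.
\item[(F3)] (Wolff's inequality \cite{HW}, \cite[Section 4.5]{AH}.) If $0<\beta<2/3$, then for all finite measures $\mu$,
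\[
\|R_\beta\mu\|_3^3\asymp\int_\R\int_0^\infty\mu([t-r,t+r])^2\,r^{3\beta-3}\,dr\,d\mu(t).
\]
\end{itemize}

\section{Problem formulation and preliminary results}\label{s3}

For $\xi>0$, put
\[
k_\xi(x_1)=\frac{x_1}{2\sqrt\pi\,\xi^{3/2}}e^{-x_1^2/(4\xi)},\qquad g_\xi(x_2)=\frac1{2\sqrt{\pi\xi}}e^{-x_2^2/(4\xi)}.
\]
As in \cite[Section 3]{FKh}, the solution to \eqref{eq}--\eqref{ic} is the sum of the free evolution of $w^0$, which stays in $L^2(\Omega)$, and the function
\begin{equation}\label{wu}
\W_u(x,t)=\int_0^t\int_\R k_\xi(x_1)g_\xi(x_2-y)\,u(y,t-\xi)\,dy\,d\xi .
\end{equation}
We use this formula for all $u\in U_1$. For fixed $x\in\Omega$, its kernel, extended by zero to $\xi\le0$, is continuous in $\xi$, and for $\xi\le T$ it is bounded by a multiple of $e^{-(x_2-y)^2/(4T)}$. Hence $\W_u(x,t)$ is continuous in $(u,t)\in U_1\times[0,T]$. In particular, the state is defined at every time. By Fatou's lemma,
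\[
N_u(t)=\|\W_u(\cdot,t)\|_{L^2(\Omega)}\in[0,\infty]
\]
is lower semicontinuous in $(u,t)$.

\begin{definition}
The \emph{set of singular times} of a control $u\in U_1$ is $\Sigma(u)=\{t\in(0,T]\mid N_u(t)=\infty\}$.
\end{definition}

This set does not depend on $w^0$, and it is a $G_\delta$ set by the semicontinuity.

Fix $\alpha\in(0,1/2)$. The norm $N_u$ corresponds to $\alpha=1/4$, and the other values are needed in Section \ref{s5}. For a measurable $v\ge0$ on $\R$, define $Sv\colon\R\to[0,\infty]$ by
\begin{equation}\label{S}
Sv(t)^2=\int_0^\infty\Big(\int_{t-r}^tv\Big)^2r^{2\alpha-3}dr
=\frac1{2-2\alpha}\int_0^\infty\!\!\int_0^\infty\frac{v(t-\xi)v(t-\eta)}{\max(\xi,\eta)^{2-2\alpha}}\,d\xi\,d\eta .
\end{equation}
The operator $S$ is monotone, and for $v=\sum_kv_k$ with $v_k\ge0$ we have
\begin{equation}\label{add}
\Big(\sum_k(Sv_k)^2\Big)^{1/2}\le Sv\le\sum_kSv_k .
\end{equation}
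Its two-sided version is given by $Q\mu(t)^2=\int_0^\infty\mu([t-r,t+r])^2r^{2\alpha-3}dr$. Splitting this integral at the powers of $2$, we get
\begin{equation}\label{dyad}
Sv(t)^2\le Qv(t)^2\le C\sum_{I\in\D,\ I\ni t}|I|^{2\alpha-2}\Big(\int_{3I}v\Big)^2 .
\end{equation}

\begin{lemma}\label{red}
Let $\alpha=1/4$, $u\in U_1$, and $t\in(0,T]$.
\begin{itemize}
\item[\rm(i)] We have $N_u(t)^2\le C\int_\R\big(S|u(y,\cdot)|\big)(t)^2\,dy\le C\,S\bar u(t)^2$.
\item[\rm(ii)] If $u=\sum_i\one_{Y_i}(x_2)v_i(t)$, where $v_i\ge0$ and the $Y_i$ are disjoint bounded intervals with $|Y_i|\ge1$, then $N_u(t)^2\asymp\sum_i|Y_i|\,Sv_i(t)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $|\W_u|\le\W_{|u|}$, we may assume that $u\ge0$. We have $\int_0^\infty k_\xi k_\eta\,dx_1=(\xi+\eta)^{-3/2}/(2\sqrt\pi)$, so Tonelli's theorem gives
\begin{equation}\label{gram}
N_u(t)^2=\frac1{2\sqrt\pi}\int_0^t\!\!\int_0^t\frac{\langle g_{\xi+\eta}*u(\cdot,t-\xi),\,u(\cdot,t-\eta)\rangle}{(\xi+\eta)^{3/2}}\,d\xi\,d\eta,
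\end{equation}
where $\langle f,h\rangle=\int_\R fh$. As $g_\zeta\le\sqrt2\,g_r$ for $\zeta\le r\le2\zeta$, we have
\[
(\xi+\eta)^{-3/2}g_{\xi+\eta}\le C\int_{\max(\xi,\eta)}^\infty g_r\,r^{-5/2}dr .
\]
Therefore, with $f_r=\int_{t-r}^tu(\cdot,\tau)\,d\tau$,
\[
N_u(t)^2\le C\int_0^\infty\langle g_r*f_r,f_r\rangle\,r^{-5/2}dr\le C\int_0^\infty\|f_r\|_2^2\,r^{-5/2}dr .
\]
This is the first inequality in (i). The second follows from $\|f_r\|_2\le\int_{t-r}^t\bar u$.

The upper bound in (ii) is contained in (i). For the lower bound, drop from \eqref{gram} the terms involving two different intervals and note that for $|Y|\ge1$ and $\zeta\le2T$,
\[
\langle g_\zeta*\one_Y,\one_Y\rangle=\int_\R g_\zeta(y)(|Y|-|y|)_+\,dy\ge\frac{|Y|}2\int_{-1/2}^{1/2}g_{2T}(y)\,dy.\qedhere
\]
\end{proof}

\begin{lemma}\label{prop}
Let $v\ge0$, $v\in L^1(\R)$, $t\in\R$, and $r>0$.
\begin{itemize}
\item[\rm(i)] We have $\int_{t-r}^tv\le2r^{1-\alpha}Sv(t)$ and $Sv(t)\le\int_0^\infty\xi^{\alpha-1}v(t-\xi)\,d\xi$.
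\item[\rm(ii)] For $\tau\in(t-r,t)$, we have $Sv(\tau)\le2Sv(t)+S\big(v\one_{(t-2r,t)}\big)(\tau)$.
\item[\rm(iii)] We have $\frac1r\int_{t-r}^tSv(\tau)\,d\tau\le\frac5\alpha Sv(t)$.
\item[\rm(iv)] If $\lambda>0$ and $v=0$ a.e.\ on $\{Sv>\lambda\}$, then $Sv\le\lambda$ everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For the first bound, restrict the first integral in \eqref{S} to $(r,\infty)$. The second bound is Minkowski's inequality.

(ii) If $a\le t-2r$, then $\tau-a\ge(t-a)/2$. So the second formula in \eqref{S} gives $S(v\one_{(-\infty,t-2r]})(\tau)\le2Sv(t)$, and it remains to use \eqref{add}.

(iii) By (i), the integral of $S(v\one_{(t-2r,t)})$ over $(t-r,t)$ is at most $\alpha^{-1}r^\alpha\int_{t-2r}^tv\le4\alpha^{-1}r\,Sv(t)$. Now apply (ii) and $2<1/\alpha$.

(iv) The set $Z=\{Sv\le\lambda\}$ is closed by Fatou's lemma, and $v=0$ a.e.\ outside $Z$. If $Z\cap(-\infty,t]$ is empty, then $Sv(t)=0$. Otherwise let $t'$ be its largest point. Then $\int_{t-\rho}^tv\le\int_{t'-\rho}^{t'}v$ for all $\rho>0$, so $Sv(t)\le Sv(t')\le\lambda$.
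\end{proof}

\begin{lemma}\label{trace}
Let $1<p\le q\le2$, and let $\mu(I)\le|I|^{q(1/p-\alpha)}$ for all intervals $I$. Then $\int(Sv)^q\,d\mu\le C\|v\|_p^q$ for all $v\ge0$ in $L^p(\R)$.
\end{lemma}

\begin{proof}
Let $m_I$ be the mean of $v$ over $3I$, and let $b_I=|I|^{\alpha q}\mu(I)$. By \eqref{dyad} and $q\le2$, the integral is at most $C\sum_{I\in\D}b_Im_I^q$. For $J\in\D$, summation by generations gives
\[
\sum_{I\in\D,\ I\subset J}b_I\le C|J|^{\alpha q}\mu(J)\le C|J|^{q/p}.
\]
Let $e(\lambda)$ be the Lebesgue measure of $\{Mv>\lambda\}$. Each $I$ with $m_I>\lambda$ lies in this set. Summing over the maximal such intervals and using $q\ge p$, we get $\sum_{m_I>\lambda}b_I\le Ce(\lambda)^{q/p}$. Since $\lambda^pe(\lambda)\le\|Mv\|_p^p$,
\[
\sum_Ib_Im_I^q\le C\int_0^\infty\big(\lambda^pe(\lambda)\big)^{q/p}\frac{d\lambda}\lambda\le C\|Mv\|_p^{q-p}\int_0^\infty\lambda^{p-1}e(\lambda)\,d\lambda\le C\|v\|_p^q.\qedhere
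\]
\end{proof}

The next lemma is the basis of our construction. For $v_0\ge0$, put
\[
S_*v_0(t)^2=\int_0^\infty\Big(\inf_{(t-r,t)}v_0\Big)^2r^{2\alpha-1}dr .
\]
Since $2\alpha<1$,
\begin{equation}\label{bump}
S_*v_0(t)\ge1\quad\text{if } v_0\ge\rho^{-\alpha}\text{ on }(t-\rho,t)\text{ for some }\rho>0 .
\end{equation}

\begin{lemma}\label{thermo}
For each $v_0\ge0$ in $L^1(0,T)$ there is a measurable function $v$, $0\le v\le v_0$, such that
\begin{itemize}
\item[\rm(i)] $Sv\le2$ everywhere;
\item[\rm(ii)] $v=v_0$ a.e.\ on $\{Sv\le1\}$;
\item[\rm(iii)] $Sv(t)\ge\alpha/10$ at every point $t$ where $S_*v_0(t)\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\theta(z)=\min\{1,(2-z)_+\}$. We solve the feedback equation $v=v_0\,\theta(Sv)$. For real $m\in L^1(0,T)$, let $\Phi(m)$ be the restriction of $S(v_0\theta(m))$ to $(0,T)$.

Define $\kappa\colon\R\to L^2(\R_+)$ by $\kappa(\xi)(r)=r^{\alpha-3/2}\one_{(\xi,\infty)}(r)$ for $0<\xi<T$, and $\kappa(\xi)=0$ otherwise. Then $\|\kappa(\xi)\|\le\xi^{\alpha-1}$ on $(0,T)$, so $\kappa\in L^1(\R;L^2(\R_+))$, and
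\[
\Phi(m)(t)=\big\|\big(\kappa*(v_0\theta(m))\big)(t)\big\|_{L^2(\R_+)}\quad\text{for a.a. }t\in(0,T).
\]
By Young's inequality and dominated convergence, $\Phi$ maps $L^1(0,T)$ continuously into itself. As functions on $\R$, the right-hand sides are supported in $[0,2T]$ and bounded in $L^1$. A shift by $h$ changes each of them in $L^1$ by at most $\|v_0\|_1\|\kappa(\cdot+h)-\kappa\|_{L^1}$. By the Kolmogorov--Riesz theorem, the range of $\Phi$ is relatively compact. Schauder's theorem gives a fixed point $m$, and we put $v=v_0\theta(m)$.

Then (ii) holds, and $v=0$ a.e.\ on $\{Sv>2\}$. So (i) follows from Lemma \ref{prop}(iv).

Suppose that $S_*v_0(t)\ge1$ and $Sv(t)<\alpha/10$. By Lemma \ref{prop}(iii), for each $r>0$ the set $\{Sv>1\}$ occupies at most half of $(t-r,t)$. Due to (ii), $\int_{t-r}^tv\ge\frac r2\inf_{(t-r,t)}v_0$ for all $r>0$. Hence $Sv(t)\ge\frac12S_*v_0(t)\ge\frac12$, a contradiction.
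\end{proof}

\begin{lemma}\label{whit}
Let $E\subset(0,T]$ be a nonempty $G_\delta$ set. There is a sequence of nondegenerate compact intervals $J_k\subset\R_+$ such that each $t\in E$ belongs to $J_k$ for infinitely many $k$, and each $t\notin E$ belongs to $3J_k$ for only finitely many $k$.
\end{lemma}

\begin{proof}
Write $E=\bigcap_nG_n$ with decreasing open sets $G_n\subset(0,T+1)$. A Whitney decomposition represents $G_n$ as a countable union of compact intervals $J$ such that $3J\subset G_n$ and each point lies in finitely many of the $3J$. List these intervals for all $n$, keeping repetitions.
\end{proof}

\section{Sets of singular times}\label{s4}

\begin{definition}\label{small}
Let $0<\alpha<1/2$ and $1\le p\le\infty$. A set $E\subset(0,T]$ is called \emph{$(\alpha,p)$-small} if
\[
\begin{cases}
\capa_{2\alpha/3,\,3/2}(E)=0&\text{for } p=1,\\
\Hm^{1-\alpha p}(E)=0&\text{for } 1<p\le2,\\
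\capa_{2\alpha,\,p/2}(E)=0&\text{for } 2<p\le1/\alpha,\\
E=\varnothing&\text{for } p>1/\alpha.
\end{cases}
\]
\end{definition}

Our main result is the following.

\begin{theorem}\label{main}
Let $1\le p\le\infty$ and $E\subset(0,T]$.
\begin{itemize}
\item[\rm(i)] Let $X=V_p$, or let $X=U_p$ and $p\ge2$. There exists $u\in X$ with $\Sigma(u)=E$ iff $E$ is a $(1/4,p)$-small $G_\delta$ set. In this case one can take $u=\one_{[0,1]}(x_2)v(t)$ with $v\ge0$.
\item[\rm(ii)] Let $p\le2$. There exists $u\in U_p$ with $\Sigma(u)=E$ iff $E$ is a $G_\delta$ set and $\Hm^{2/p-1/2}(E)=0$. In this case one can take $u$ with values in $\{0,1\}$.
\end{itemize}
\end{theorem}

We first solve the corresponding problem for the operator $S$, beginning with a local construction. For a nondegenerate compact interval $J\subset\R_+$, put $J^*=2J\cap(0,T)$ and $r_J=\min\{|J|/2,\min J\}$. Then $(t-r_J,t)\subset J^*$ for all $t\in J\cap(0,T]$.

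\begin{lemma}\label{loc}
Let $F\subset J\cap(0,T]$ be $(\alpha,p)$-small, and let $\varepsilon>0$. There is a function $v\ge0$ vanishing outside $J^*$ such that $\|v\|_p<\varepsilon$, $Sv\le2$ everywhere, and $Sv\ge c$ on $F$. Here $c>0$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
For $p>1/\alpha$ take $v=0$. In the other cases, $v$ is obtained by applying Lemma \ref{thermo} to a function $v_0$ which vanishes outside $J^*$ and whose $L^p$ norm tends to zero with a parameter $\delta>0$. Only the lower bound has to be checked.

\emph{Let $1<p\le2$.} Cover $F$ by intervals $I_i$ with $0<|I_i|<r_J$ and $\sum_i|I_i|^{1-\alpha p}<\delta$. Put $v_0=\one_{J^*}\sup_i|I_i|^{-\alpha}\one_{3I_i}$. Then $\|v_0\|_p^p\le3\delta$, and $S_*v_0\ge1$ on $F$ by \eqref{bump}. So Lemma \ref{thermo}(iii) applies.

\emph{Let $2<p\le1/\alpha$.} Take a compactly supported $f\ge0$ in $L^{p/2}$ with $R_{2\alpha}f=\infty$ on $F$. Put $v_0=\delta\one_{J^*}(Mf)^{1/2}$. This function is in $L^p$ because $p/2>1$. For $t\in F$,
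\[
S_*v_0(t)^2\ge\frac{\delta^2}2\int_0^{r_J}r^{2\alpha-2}\int_{t-r}^{t+r}f(\tau)\,d\tau\,dr
=\frac{\delta^2}{2-4\alpha}\int_{|t-\tau|<r_J}\big(|t-\tau|^{2\alpha-1}-r_J^{2\alpha-1}\big)f(\tau)\,d\tau=\infty,
\]
and Lemma \ref{thermo}(iii) applies again.

\emph{Let $p=1$.} Here Lemma \ref{thermo} is used twice. We need the following estimate for integrable $h_1,h_2\ge0$:
\begin{equation}\label{tri}
\int_\R(Qh_1)^2h_2\,dt\le C\|h_1\|_1^{2/3}\|h_2\|_1^{1/3}\qquad\text{if } Sh_1\le2\text{ and }Sh_2\le2.
\end{equation}
To prove it, put $\mathcal E(h)=\sum_{I\in\D}|I|^{2\alpha-2}(\int_Ih)^3$. By \eqref{dyad} and H\"older's inequality, the left-hand side is at most $C\mathcal E(h_1)^{2/3}\mathcal E(h_2)^{1/3}$. On the other hand,
\[
\Big(\int_Ih\Big)^3=3\int_Ih(t)\Big(\int_{I\cap(-\infty,t)}h\Big)^2dt\le3\int_Ih(t)\Big(\int_{t-|I|}^th\Big)^2dt .
\]
Summing over $I$, we get $\mathcal E(h)\le C\int h\,(Sh)^2dt$, and \eqref{tri} follows.

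Put $\beta=2\alpha/3$, and take a compactly supported $f\ge0$ in $L^{3/2}$ with $R_\beta f=\infty$ on $F$. Choose $\lambda_j\uparrow\infty$ such that the functions $f_j=f\one_{\{\lambda_j<f\le\lambda_{j+1}\}}$ satisfy $\|f_j\|_{3/2}\le\delta4^{-j}$, $j\ge1$. The potential of a bounded compactly supported function is bounded and uniformly continuous. Hence $\sum_jR_\beta f_j=\infty$ on $F$, and $F$ is covered by the sets
\[
F_j=\{t\in J\cap(0,T]\mid R_\beta f_j(t)\ge2^{1-j}\}.
\]
Moreover, there is $\rho_j\in(0,r_J)$ such that $R_\beta f_j\ge2^{-j}$ on $O_j=\bigcup_{t\in F_j}(t-\rho_j,t)\subset J^*$. Apply Lemma \ref{thermo} to $\rho_j^{-\alpha}\one_{O_j}$. In view of \eqref{bump}, we obtain a function $v_j\ge0$ vanishing outside $O_j$, with $Sv_j\le2$ everywhere and $Sv_j\ge\alpha/10$ on $F_j$. By (F3) and \eqref{tri}, $\|R_\beta v_j\|_3^3\le C\|v_j\|_1$. Thus
\[
2^{-j}\|v_j\|_1\le\int v_jR_\beta f_j\,dt=\int f_jR_\beta v_j\,dt\le C\delta4^{-j}\|v_j\|_1^{1/3},
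\]
that is, $\|v_j\|_1\le C(\delta2^{-j})^{3/2}$.

Now put $v_0=\sum_{j\ge1}v_j$, so that $\|v_0\|_1\le C\delta^{3/2}$, and let $v$ be given by Lemma \ref{thermo}. Let $t\in F_j$. We may assume that $Sv(t)\le1/4$. For $r>0$, put
\[
B=\{\tau\in(t-r,t)\mid Sv(\tau)>1\},\qquad h_1=v\one_{(t-2r,t)},\qquad h_2=v_j\one_B .
\]
Lemma \ref{prop}(ii) gives $Qh_1\ge Sh_1>1/2$ on $B$. Hence \eqref{tri} yields $\|h_2\|_1\le C\|h_1\|_1^{2/3}\|h_2\|_1^{1/3}$, and so $\|h_2\|_1\le C\|h_1\|_1$. On $(t-r,t)\setminus B$ we have $v_j\le v_0=v$ a.e. Consequently,
\[
\int_{t-r}^tv_j\le C\int_{t-2r}^tv\quad\text{for all }r>0 .
\]
It follows that $\alpha/10\le Sv_j(t)\le C\,Sv(t)$.
\end{proof}

\begin{theorem}\label{scalar}
Let $0<\alpha<1/2$ and $1\le p\le\infty$. A set $E\subset(0,T]$ has the form $\{t\in(0,T]\mid Sv(t)=\infty\}$ with $v\ge0$, $v\in L^p(0,T)$, iff it is an $(\alpha,p)$-small $G_\delta$ set.
\end{theorem}

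\begin{proof}
Let $E$ have this form. It is a $G_\delta$ set since $Sv$ is lower semicontinuous.

If $p>2$, the Cauchy--Schwarz inequality gives
\[
Sv(t)^2\le\int_0^\infty r^{2\alpha-2}\int_{t-r}^tv(\tau)^2\,d\tau\,dr\le C\,R_{2\alpha}(v^2)(t),
\]
where $v^2\in L^{p/2}$. This proves that $E$ is small for $p\le1/\alpha$. For $p>1/\alpha$, the right-hand side is bounded by H\"older's inequality.

If $1<p\le2$ and $\Hm^{1-\alpha p}(E)>0$, take the measure $\mu$ from (F1). Lemma \ref{trace} with $q=p$ shows that $Sv<\infty$ $\mu$-a.e., a contradiction.

If $p=1$ and $E$ is not small, then by (F2) and (F3) it carries a measure $\mu\ne0$ with $Q\mu<\infty$ $\mu$-a.e. By the differentiation theorem for measures \cite[Theorem 2.12]{Ma}, the ratio $\int_{t-r}^{t+r}v\big/\mu([t-r,t+r])$ has a finite limit as $r\to0$ for $\mu$-a.a.\ $t$. Hence $Sv\le Qv<\infty$ $\mu$-a.e., again a contradiction.

Conversely, let $E$ be an $(\alpha,p)$-small $G_\delta$ set, which we may assume nonempty. Take the intervals $J_k$ from Lemma \ref{whit}. Let $v_k$ be given by Lemma \ref{loc} for
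\[
J=J_k,\qquad F=E\cap J_k,\qquad\varepsilon=2^{-k}\min\{1,|J_k|^{1-\alpha}\},
\]
and put $v=\sum_kv_k\in L^p(0,T)$. If $t\in E$, then $Sv_k(t)\ge c$ for infinitely many $k$, and $Sv(t)=\infty$ by \eqref{add}. If $t\notin3J_k$, then Lemma \ref{prop}(i) gives
\[
Sv_k(t)\le(|J_k|/2)^{\alpha-1}\|v_k\|_1\le C2^{-k}.
\]
For $t\notin E$ this applies to all but finitely many $k$, and the remaining terms do not exceed $2$. So $Sv(t)<\infty$ by \eqref{add}.
\end{proof}

For assertion (ii) of Theorem \ref{main} we use pulses acting on disjoint parts of the boundary. Let $\alpha=1/4$. Put $\varphi(z)=\min\{z^{1/2},z^{-3/2}\}$ for $z>0$ and $\varphi(z)=0$ for $z\le0$. For $I\in\D$ with left endpoint $a_I$, put $\varphi_I(t)=\varphi((t-a_I)/|I|)$.

By \eqref{S}, the quantity $S\one_{[0,1)}(z)^2$ vanishes for $z\le0$ and equals $\frac83z^{1/2}$ for $0<z\le1$. It lies between two positive constants for $1\le z\le2$, and between $\frac23z^{-3/2}$ and $\frac23(z-1)^{-3/2}$ for $z\ge2$. After rescaling we obtain
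\begin{equation}\label{pulse}
|I|^{-1/2}\,S\one_I(t)^2\asymp\varphi_I(t),\qquad t\in\R .
\end{equation}

\begin{lemma}\label{greedy}
Let $d>0$, $\varepsilon>0$, $F\subset J\cap(0,T]$, and $\Hm^d(F)=0$. There is a family $\F$ of dyadic intervals $I\subset J^*$ with $|I|\le1$ such that $\sum_{I\in\F}|I|^d<\varepsilon$ and the function $\sigma=\sum_{I\in\F}\varphi_I$ is finite everywhere and at least $2^{-3/2}$ on $F$.
\end{lemma}

\begin{proof}
Let $I^+=I+|I|$ be the right neighbour of $I$. Choose $\F_0\subset\D$ with $\sum_{I\in\F_0}|I|^d<\varepsilon$ such that the intervals $I^+$ cover $F$, each of them meets $F$, and $|I|<\min\{1,r_J/2\}$. Then $I\subset J^*$ for all $I\in\F_0$.

We select a subfamily by generations. Put $\sigma_0=0$. Given $\sigma_j$, $j\ge0$, keep those $I\in\F_0\cap\D_j$ for which $\inf_{I^+}\sigma_j<1$, and add the corresponding functions $\varphi_I$ to $\sigma_j$ to obtain $\sigma_{j+1}$. Let $\F$ consist of all kept intervals, so that $\sigma_j\uparrow\sigma$. On $I^+$ we have $\sigma\ge\varphi_I\ge2^{-3/2}$ if $I$ is kept, and $\sigma\ge1$ if $I$ is rejected. This gives the lower bound.

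The function $\varphi$ is H\"older continuous with exponent $1/2$ and equals $z^{-3/2}$ for $z\ge1$. Therefore
\[
\sum_{k\in\Z}\varphi(z-k)\le C,\qquad\sum_{k\in\Z}|\varphi(z+h-k)-\varphi(z-k)|\le C|h|^{1/2},\qquad z,h\in\R .
\]
Hence each $\sigma_j$ is finite, and there is an absolute constant $C_1$ such that
\[
|\sigma_j(t)-\sigma_j(\tau)|\le C\sum_{i<j}\big(2^i|t-\tau|\big)^{1/2}\le C_1\quad\text{if }|t-\tau|\le3\cdot2^{-j}.
\]
Fix $t$. If $\sigma_j(t)\le1+C_1$ for all $j$, then $\sigma(t)<\infty$. Otherwise there is $j$ such that $\sigma_j(\tau)>1$ whenever $|t-\tau|\le3\cdot2^{-j}$. Then every kept interval $I\in\D_m$, $m\ge j$, satisfies $|t-a_I|>2^{-j}$. So generation $m$ contributes at most $C2^{(j-m)/2}$ to $\sigma(t)$, and $\sigma(t)\le\sigma_j(t)+C<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\alpha=1/4$. We already know that $\Sigma(u)$ is a $G_\delta$ set.

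(i) If $u\in X$, then $\bar u\in L^p(0,T)$, and $\Sigma(u)\subset\{S\bar u=\infty\}$ by Lemma \ref{red}(i). If $u=\one_{[0,1]}(x_2)v(t)$ with $v\ge0$, $v\in L^p(0,T)$, then $u\in X$, and $\Sigma(u)=\{t\in(0,T]\mid Sv(t)=\infty\}$ by Lemma \ref{red}(ii). Both implications now follow from Theorem \ref{scalar}.

(ii) Put $d=2/p-1/2\in[1/2,3/2]$, and let $u\in U_p$. If $p<4/3$, then $d>1$ and $\Hm^d(\Sigma(u))=0$. Let $p\ge4/3$. If $\mu(I)\le|I|^d$ for all intervals $I$, then Lemma \ref{red}(i) and Lemma \ref{trace} with $q=2$ give
\begin{equation}\label{emb}
\int_{(0,T]}N_u^2\,d\mu\le C\int_\R\|u(y,\cdot)\|_p^2\,dy=C\|u\|_{U_p}^2 .
\end{equation}
Thus $\mu(\Sigma(u))=0$ for each such measure, and $\Hm^d(\Sigma(u))=0$ by (F1).

Conversely, let $E\ne\varnothing$ be a $G_\delta$ set with $\Hm^d(E)=0$. Take the intervals $J_k$ from Lemma \ref{whit}. Let $\F_k$ and $\sigma^{(k)}$ be given by Lemma \ref{greedy} for $J=J_k$, $F=E\cap J_k$, and $\varepsilon=2^{-k}\min\{1,|J_k|^{3/2}\}$. For all $k$ and $I\in\F_k$, choose pairwise disjoint intervals $Y_{k,I}\subset\R$ of length $|I|^{-1/2}$, and put
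\[
u(x_2,t)=\sum_k\sum_{I\in\F_k}\one_{Y_{k,I}}(x_2)\one_I(t).
\]
This function takes the values $0$ and $1$, and $\|u\|_{U_p}^2=\sum_k\sum_{I\in\F_k}|I|^d<\infty$. By Lemma \ref{red}(ii) and \eqref{pulse}, $N_u^2\asymp\sum_k\sigma^{(k)}$ on $(0,T]$. The series diverges on $E$. If $t\notin3J_k$, then $|t-a_I|\ge|J_k|/2$ for all $I\in\F_k$. Since $|I|^{3/2}\le|I|^d$, we get
\[
\sigma^{(k)}(t)\le\sum_{I\in\F_k}\big(2|I|/|J_k|\big)^{3/2}\le C2^{-k}.
\]
For $t\notin E$ this applies to all but finitely many $k$, and the remaining terms are finite. Hence $\Sigma(u)=E$.
\end{proof}

We note two consequences for $L^2$ controls. The first says that the singular times can be prescribed in the approximate controllability problem. The second describes the measures in time for which a quadratic cost of the state is bounded by the energy of the control.

\begin{corollary}
\leavevmode
\begin{itemize}
\item[\rm(i)] Let $E\subset(0,T)$ be a $G_\delta$ set with $\Hm^{1/2}(E)=0$, let $w^0,w^T\in L^2(\Omega)$, and let $\varepsilon>0$. There is a bounded control $u\in U_2$ such that $\Sigma(u)=E$ and $\|w(\cdot,T)-w^T\|_{L^2(\Omega)}<\varepsilon$.
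\item[\rm(ii)] Let $\mu$ be a measure on $(0,T]$. The functional $\int N_u^2\,d\mu$ is bounded on the unit ball of $U_2$ iff $\mu((a,b])/(b-a)^{1/2}$ is bounded for $0\le a<b\le T$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Take $u_1$ from Theorem \ref{main}(ii) with $p=2$. Since $T\notin E$, the function $w^T-\W_{u_1}(\cdot,T)$ is in $L^2(\Omega)$. By the main theorem of \cite[Section 4]{FKh}, some $u_2\in U[0,T]$ steers $w^0$ into its $\varepsilon$-neighbourhood. As $\Sigma(u_2)=\varnothing$, the control $u_1+u_2$ is as required.

(ii) Sufficiency is \eqref{emb} with $p=2$. For necessity, take $u=\one_{[0,1]}(x_2)v(t)$ with $v(t)=(t-a)^{-1/4}\one_{(a,b)}(t)$. Then $\|u\|_{U_2}^2=2(b-a)^{1/2}$, while $N_u\ge c$ on $(a,b]$ by Lemmas \ref{red}(ii) and \ref{prop}(i).
\end{proof}

\section{Sobolev states and bounded domains}\label{s5}

Let $D$ be either the half-plane $\Omega$ or a bounded domain in $\R^n$ with $C^\infty$ boundary. Let $A=-\Delta$ in $L^2(D)$ with the Dirichlet condition, and let $\X^s$, $s\in\R$, be the Hilbert scale with the norms $\|f\|_{(s)}=\|(1+A)^{s/2}f\|_{L^2(D)}$. Let $\mathcal B\colon L^2(\partial D)\to\X^{-2}$ be the adjoint of $-\partial_\nu\colon\X^2\to L^2(\partial D)$, where $\nu$ is the outer normal, and put $K_\xi=e^{-\xi A}\mathcal B$. The state generated by $w^0\in L^2(D)$ and a Dirichlet control $u\in L^1(0,T;L^2(\partial D))$ is defined in the usual way (see \cite[Chapter 10]{TW}):
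\[
w(t)=e^{-tA}w^0+y(t),\qquad y(t)=\int_0^tK_\xi u(t-\xi)\,d\xi,\qquad y\in C([0,T];\X^{-2}).
\]
For $D=\Omega$ we have $K_\xi h=k_\xi(x_1)(g_\xi*h)(x_2)$, in agreement with \eqref{wu}. For $|s|<1/2$, the subspace $\X^s$ of $\X^{-2}$ coincides with $H^s(D)$, see \cite{LM}, and the inclusion $w(t)\in H^s(D)$ is understood in this sense.

\begin{theorem}\label{sob}
Let $|s|<1/2$, $\alpha=1/4-s/2$, $1\le p\le\infty$, and $w^0\in L^2(D)$. A set $E\subset(0,T]$ equals $\{t\in(0,T]\mid w(t)\notin H^s(D)\}$ for some $u\in L^p(0,T;L^2(\partial D))$ iff it is an $(\alpha,p)$-small $G_\delta$ set. For $p=2$, smallness means that $\Hm^{1/2+s}(E)=0$.
\end{theorem}

\begin{proof}
Put $h_0=\one_{[0,1]}$ if $D=\Omega$, and $h_0=1$ if $D$ is bounded. First we show that
\begin{equation}\label{K0}
\|K_\xi h\|_{(0)}\le C\xi^{-3/4}\|h\|_{L^2(\partial D)}\quad(\xi>0),\qquad\|K_\xi h_0\|_{(0)}\ge c\,\xi^{-3/4}\quad(0<\xi\le T).
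\end{equation}
For the half-plane, this is contained in the proof of Lemma \ref{red}. Let $D$ be bounded. The trace inequality and elliptic regularity give
\[
\|\partial_\nu e^{-\xi A}f\|_{L^2(\partial D)}^2\le C\|e^{-\xi A}f\|_{H^1(D)}\|e^{-\xi A}f\|_{H^2(D)}\le C\xi^{-3/2}\|f\|_{(0)}^2,
\]
and the upper bound follows by duality.

By Green's formula, $K_\xi1=Ae^{-\xi A}1$. Hence $\|K_\xi1\|_{(0)}^2=P''(2\xi)$, where $P(t)=\int_De^{-tA}1\,dx$. The function $P''$ is positive and decreasing, and $P''(\tau)\le C\tau^{-3/2}$. The Dirichlet heat kernel is dominated by the free one. So for $0<t\le1$ we have $1-e^{-tA}1\ge c$ within distance $\sqrt t$ of $\partial D$, and
\[
c\sqrt t\le P(0)-P(t)=\int_0^\infty\min(\tau,t)P''(\tau)\,d\tau\le C\sqrt{\delta t}+\delta^{-1}t^2P''(\delta t),\qquad0<\delta<1.
\]
In the last step the integral is split at $\delta t$ and $t/\delta$. Fixing a small $\delta$, we get $P''(\tau)\ge c\tau^{-3/2}$ for small $\tau$, and hence for $\tau\le2T$. This proves \eqref{K0}.

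Next we show that for $0<\xi\le T$,
\begin{equation}\label{Ks}
\|K_\xi h\|_{(s)}\le C\xi^{\alpha-1}\|h\|_{L^2(\partial D)},\qquad\|K_\xi h_0\|_{(s)}\ge c\,\xi^{\alpha-1},
\end{equation}
where $\alpha-1=-3/4-s/2$. For $s\ge0$, the upper bound follows from \eqref{K0} and $K_\xi=e^{-\xi A/2}K_{\xi/2}$. For $s<0$, it follows from \eqref{K0} and
\[
(1+A)^{s/2}K_\xi=\frac1{\Gamma(-s/2)}\int_0^\infty\tau^{-s/2-1}e^{-\tau}K_{\xi+\tau}\,d\tau .
\]
The lower bound follows from $\|K_\xi h_0\|_{(0)}^2\le\|K_\xi h_0\|_{(s)}\|K_\xi h_0\|_{(-s)}$ and the upper bound for $-s$.

Since $A$ is self-adjoint, for $\varepsilon>0$ we have
\[
\|e^{-\varepsilon A}y(t)\|_{(s)}^2=\int_0^t\!\!\int_0^t\big\langle e^{-\varepsilon A}K_\zeta u(t-\xi),\,e^{-\varepsilon A}K_\zeta u(t-\eta)\big\rangle_{(s)}\,d\xi\,d\eta,\qquad\zeta=\frac{\xi+\eta}2 .
\]
The left-hand side is continuous in $t$ and increases to $\|y(t)\|_{(s)}^2\in[0,\infty]$ as $\varepsilon\downarrow0$. So $\{t\in(0,T]\mid y(t)\notin\X^s\}$ is a $G_\delta$ set. By \eqref{Ks} and \eqref{S}, $\|y(t)\|_{(s)}\le C\,S\bar u(t)$, where $\bar u(t)=\|u(t)\|_{L^2(\partial D)}$. If $u(t)=v(t)h_0$ with $v\ge0$, monotone convergence and \eqref{Ks} give $\|y(t)\|_{(s)}\asymp Sv(t)$. As $e^{-tA}w^0\in\X^s$ for $t>0$, it remains to apply Theorem \ref{scalar}.
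\end{proof}

\section{Examples}\label{s6}

We return to system \eqref{eq}--\eqref{ic} and put $\alpha=1/4$.

\begin{example}
Let $u(x_2,t)=1$ for $0<x_2<(T-t)^{-1/2}$, and $u(x_2,t)=0$ otherwise. This control is bounded, and $\|u\|_{U_2}^2=2\sqrt T$. No time $t<T$ is singular, because $\bar u$ is bounded on $(0,t)$. For all large integers $m$, we have $u=1$ on the rectangle $(m-1,m)\times(T-m^{-2},T)$. Lemma \ref{red}(ii) gives $N_u(T)^2\ge c\sum_m1/m=\infty$. Thus $\Sigma(u)=\{T\}$.
\end{example}

\begin{example}\label{ex-cantor}
Let $0<d<1$, and let $E_d\subset(0,T]$ be a self-similar Cantor set with two pieces and ratio $2^{-1/d}$, so that $0<\Hm^d(E_d)<\infty$. For $\beta q<1$, a set of finite measure $\Hm^{1-\beta q}$ has zero capacity $\capa_{\beta,q}$, and a set of zero capacity has dimension at most $1-\beta q$, see \cite[Section 5.1]{AH}.

Let $1\le p<4$. By Theorem \ref{main}, $E_d$ is the set of singular times of a control from $V_p$ if $d<1-p/4$, and it is not if $d>1-p/4$. In the critical case $d=1-p/4$, it is such a set for $p=1$ and for $2<p<4$, but not for $1<p\le2$.

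In particular, the middle-half Cantor set $E_{1/2}$ has zero capacity $\capa_{1/4,2}$, so a function of class $H^{1/4}$ in time may be infinite on all of it. Nevertheless, for every $L^2$ control the state belongs to $L^2(\Omega)$ at $\Hm^{1/2}$-almost every time in $E_{1/2}$.
\end{example}

\begin{example}
The Liouville numbers form a $G_\delta$ set of Hausdorff dimension zero. So there is a subset of $\R\times(0,T)$ of finite area whose indicator, used as a control, gives $w(\cdot,t)\notin L^2(\Omega)$ exactly when $t\in(0,T]$ is a Liouville number. No control in $U_1$ does the same for the rational numbers, since they do not form a $G_\delta$ set.
\end{example}

\begin{example}
Let $E\subset(0,T]$ be compact with $\Hm^{1/2}(E)=0$, and let $u_E\in U_2$ satisfy $\Sigma(u_E)=E$. For each $m$, the set $\{u\in U_2\mid N_u>m\text{ on }E\}$ is open by lower semicontinuity and compactness. It is dense because it contains $U[0,T]+\varepsilon u_E$ for all $\varepsilon>0$. Hence $E\subset\Sigma(u)$ for all $u$ in a residual subset of $U_2$. Apply this to Cantor sets of dimensions $1/2-1/k$, $k\ge3$, placed in every subinterval of $(0,T)$ with rational endpoints. We conclude that for a Baire-generic control $u\in L^2(\R\times(0,T))$, the singular times form a dense $G_\delta$ set whose Hausdorff dimension is exactly $1/2$ in every open subinterval of $(0,T)$.
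\end{example}

\begin{thebibliography}{99}

\bibitem{AH}
D.R. Adams and L.I. Hedberg, \emph{Function Spaces and Potential Theory,} Springer, Berlin, 1996.

\bibitem{De}
J. Deny, \emph{Sur les infinis d'un potentiel,} C. R. Acad. Sci. Paris \textbf{224} (1947), 524--525.

\bibitem{Du}
P.L. Duren, \emph{Extension of a theorem of Carleson,} Bull. Amer. Math. Soc. \textbf{75} (1969), 143--146.

\bibitem{FKh}
L. Fardigola and K. Khalina, \emph{Approximate controllability problems for the heat equation in a half-plane controlled by the Dirichlet boundary condition with a bounded control,} arXiv:2506.10466.

\bibitem{HO}
A. Hartmann and M.-A. Orsoni, \emph{Separation of singularities for the Bergman space and application to control theory,} J. Math. Pures Appl. \textbf{150} (2021), 181--201.

\bibitem{HW}
L.I. Hedberg and Th.H. Wolff, \emph{Thin sets in nonlinear potential theory,} Ann. Inst. Fourier \textbf{33} (1983), No. 4, 161--187.

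\bibitem{KNT}
K. Kellay, T. Normand, and M. Tucsnak, \emph{Sharp reachability results for the heat equation in one space dimension,} Anal. PDE \textbf{15} (2022), 891--920.

\bibitem{Ki}
T. Kilpel\"ainen, \emph{Singular solutions to $p$-Laplacian type equations,} Ark. Mat. \textbf{37} (1999), 275--289.

\bibitem{Li}
J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations,} Springer, Berlin, 1971.

\bibitem{LM}
J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications,} \textbf{I}, \textbf{II}, Springer, Berlin, 1972.

\bibitem{Ma}
P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces,} Cambridge University Press, Cambridge, 1995.

\bibitem{MRT}
S. Micu, I. Roventa, and M. Tucsnak, \emph{Bergman-space regularity for the heat equation with white-noise boundary forcing,} arXiv:2604.07149.

\bibitem{Ne}
Yu.V. Netrusov, \emph{Sets of singularities of functions in spaces of Besov and Lizorkin--Triebel type,} Trudy Mat. Inst. Steklov. \textbf{187} (1989), 162--177 (Russian).

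\bibitem{Sch}
V. Scheffer, \emph{Turbulence and Hausdorff dimension,} Turbulence and Navier--Stokes Equations, Lecture Notes in Math. \textbf{565}, Springer, Berlin, 1976, 174--183.

\bibitem{TW}
M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups,} Birkh\"auser, Basel, 2009.

\bibitem{Wa}
D. Washburn, \emph{A bound on the boundary input map for parabolic equations with application to time optimal control,} SIAM J. Control Optim. \textbf{17} (1979), 652--671.

\bibitem{Za}
Z. Zahorski, \emph{\"Uber die Menge der Punkte in welchen die Ableitung unendlich ist,} T\^ohoku Math. J. \textbf{48} (1941), 321--330.

\end{thebibliography}
\end{document}
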